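# On the intractability of estimating the germ process of a three-dimensional Boolean model from its own samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum likelihood (ML) estimation of the germs of a germ–grain model is known to be NP-hard in the worst case. This leaves open whether the difficulty arises on images that a fixed stationary model actually produces. We construct one stationary Boolean model on $\mathbb Z^3$, with finitely many specially designed grains, for which it does. Unless $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$, no randomized polynomial-time algorithm finds an exact ML germ configuration for even an inverse-polynomial fraction of its samples in all large cubes. The same holds for minimum-weight skeletons of three-dimensional Bernoulli noise, for a suitable density and a suitable weighted family of shapes. The proof rests on a group-valued lattice field that can carry a computation and also accommodate arbitrary local defects of small constant density.

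*Keywords:* Random sets; Boolean model; Germ estimation; Average-case complexity; Minimal skeletons; Free groups

## 1. Introduction

A discrete Boolean model with finitely many grains is a random set

$$X=\bigcup_{(p,G)\in P}G\oplus\{p\}\subseteq\mathbb Z^3 .$$

Here $G$ ranges over a finite family $\mathcal G$ of finite non-empty sets, the *grains*. Each pair $(p,G)\in\mathbb Z^3\times\mathcal G$ belongs to the *germ process* $P$ with probability $\lambda_G$, independently of the others. Throughout, a *model* means such a set with rational intensities $\lambda_G\in(0,1/2)$. It is stationary and has a finite range of dependence.

We observe $S=X\cap W$, where $W=\{1,\dots,n\}^3$, and consider only germs whose grains meet $W$. A set of such germs is a *cover* if the union of its grains meets $W$ exactly in $S$. An *ML estimate* is a most probable cover, that is, a solution of

$$\text{minimize }\sum_{(p,G)\in P}\log\frac{1-\lambda_G}{\lambda_G}\qquad\text{over all covers }P. \tag{1}$$

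Motivated by cell counting, Sidiropoulos [1] asked whether the germs of a particular image can be estimated efficiently, and showed that ML estimation contains the minimum cover problem. In that reduction the grain varies freely with its location, so an adversary chooses both the model and the image. Hardness was later proved for covers by squares [2] and by digital balls [3], still for adversarial images. In statistical practice, however, the model is fixed and the image is drawn from it. We show that exact ML estimation can be intractable in this setting too. We know of no earlier result of this kind for a fixed stationary model.

NEXP and BPEXP are the classes of problems solvable in time $2^{\mathrm{poly}}$ by nondeterministic and by bounded-error randomized machines, respectively. Our assumption, $\mathrm{NEXP}\not\subseteq\mathrm{BPEXP}$, is the exponential-time counterpart of $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It arises because, once the model is fixed and the image is random, our reduction chooses only the number $n$.

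The use of system size as the only input is due to Gottesman and Irani [4]. They, and Aharonov and Irani [5], proved hardness of translation-invariant tiling and optimization problems without noise. Hardness in the presence of randomness is known for worst-case graphs subjected to random deletions [6] and for the exact partition function of a mean-field spin glass [7]. Neither of these is a fixed finite-range system. Computation in the presence of sparse faults was developed by Gács [8] and, for tilings, by Durand, Romashchenko and Shen [9]. We borrow their method of treating faults one scale at a time.

Error correction alone does not solve our problem. Every finite pattern that the grains can form occurs in $X$ with positive density. Such a pattern may remove a constraint, but it may also reward one local state over another. These rewards total order $n^3$, and could outweigh the penalty for a false computation. We therefore build a field in which a correct computation can be rearranged to collect the same rewards as a competitor, except near faults of the competitor that pay for the difference. The field is a group-valued height function, in the spirit of Ref. [10]. The computation enters through the embedding theorem of Birget, Ol'shanskii, Rips and Sapir [11] and a construction of Mihailova [12].

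Section 2 states the results and draws a consequence for skeletons. Section 3 constructs and analyzes the field. Section 4 realizes it in a Boolean model, and Section 5 concludes.

## 2. Estimating the germ process of a fixed Boolean model can be hard on typical samples

**Theorem 1.** *There is a model on $\mathbb Z^3$ with the following property. Suppose that, for some $k$ and all large $n$, a randomized algorithm running in time $2^{(\log n)^{O(1)}}$ outputs an ML estimate for $S=X\cap W$ with probability at least $n^{-k}$. Then $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$.*

The probability is over the sample and the coins of the algorithm. Theorem 1 follows from an unconditional statement. Let $A$ be a finite alphabet containing a letter $\#$, and let $\nu(u)$ be the number of occurrences of $\#$ in a word $u$. We write $1$ for the empty word.

**Theorem 2.** *Let $\mathcal L$ be a set of non-empty words over $A$, decidable in polynomial time. There are a model on $\mathbb Z^3$, an integer $R$, a constant $c>0$ and a polynomial-time decoder such that the following holds when $R$ divides $n$, outside an event whose probability decays faster than any power of $n$. Given $S$ and any ML estimate, the decoder outputs $u\in\mathcal L\cup\{1\}$ with*

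$$\nu(u)\ge\nu(u^*)\qquad\text{for all }u^*\in\mathcal L\text{ with }|u^*|\le n^c .$$

**Proof of Theorem 1.** We use a census argument (cf. [13]). By padding, there is an NEXP-complete language $\Pi$ whose members $y$ have witnesses that can be written down and checked in time $2^{O(|y|)}$. Let $\mathcal L$ consist of the words that begin with $2^{\ell+1}+t$ copies of $\#$ and continue with a binary encoding of

- a number $\ell$ of the form $2^{2^j}$, and
- $t$ distinct members of $\Pi$ of length at most $\ell$, each with a witness.

This set is decidable in polynomial time. Take the model given by Theorem 2.

Given a long input $y$, choose the least $\ell=2^{2^j}\ge|y|$, so that $\ell\le|y|^2$. A word $u^*$ listing all members of $\Pi$ of length at most $\ell$ has length $2^{O(\ell)}$. Hence $|u^*|\le n^c$ for $n=R2^{b\ell}$ and a suitable constant $b$.

Sample $S$, run the algorithm, and decode. With probability at least $n^{-k}/2$ we obtain $u\in\mathcal L$ with

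$$\nu(u^*)\le\nu(u)\le n^{O(1)}<2^{\ell^2}.$$

Such a word has the same parameter $\ell$, so its list is complete. Repeat $n^{k+1}$ times, and accept if some output lists $y$ with a valid witness. This decides $\Pi$ with bounded error in time $2^{\mathrm{poly}(|y|)}$. □

The scope of Theorem 1 should be kept in mind. The model is built for the purpose, and most of its grains are disconnected. The theorem concerns uniform algorithms, not algorithms given advice for each $n$. It also concerns exact solutions. For fixed $\varepsilon>0$, solving blocks of bounded size by enumeration comes within $\varepsilon n^3$ of the optimum of (1) in linear time (cf. [14]).

### 2.1. Ramifications: minimal skeletons

Let $\mathcal G$ be a finite family of shapes with positive weights. A *skeleton* of $S$ is a representation of $S$ as a union of translates of these shapes. It is *minimal* if its total weight is least. With unit weights, this is the second problem shown to be hard in the worst case in Ref. [1].

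**Corollary 1.** *There are a finite family of shapes in $\mathbb Z^3$ with positive integer weights and a rational $\eta\in(0,1)$ with the following property. Let $S$ contain each point of $W$ independently with probability $1-\eta$. If a minimal skeleton of $S$ can be found with the running time and success probability of Theorem 1, then $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$.*

The proof is given at the end of Section 4.

## 3. A lattice field that accommodates defects

### 3.1. Preliminaries

We identify a free group with its Cayley tree, with metric $d(b,b')=|b^{-1}b'|$. We write $F(A)$ for the free group on $A$, and $\pi_C$ for the nearest-point projection onto a subtree $C$. The prefix $[b]_t$, consisting of at most $t$ letters of $b$, is the projection of $b$ onto the ball of radius $t$ about $1$. In any metric space, $C^{+t}$ is the closed $t$-neighborhood of $C$. With $d_H$ the Hausdorff distance,

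$$d(\pi_Cb,\pi_{C'}b')\le\max\{d(b,b'),\,d_H(C,C')\}. \tag{2}$$

Indeed, consider the geodesic between the two projections. If its first edge is not in $C$, or its last edge is not in $C'$, its length is at most $d_H(C,C')$. Otherwise it is part of the geodesic from $b$ to $b'$.

We need the following result [11, Theorem 1.1]: *a finitely generated group with word problem in NP embeds in a finitely presented group with a polynomial isoperimetric function.* In the latter group, a trivial word is freely equal to a product of polynomially many conjugates of relators and their inverses. By van Kampen's lemma [15], the conjugating words can be taken of polynomial length.

Let $A_1=A$, $A_1'$, $A_2$, $A_2'$ be disjoint copies of $A$. Let $u_i$ and $u_i'$ be the corresponding copies of a word $u$.

**Lemma 1.** *There are finitely generated free groups $F_0$ and $F$, the basis of $F$ containing these four alphabets, and homomorphisms $\varphi_1,\varphi_2:F_0\to F$, such that:*

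(a) *if $\varphi_i(w)=x_iy_i$ with $x_i\in F(A_i)$ and $y_i\in F(A_i')$ for $i=1,2$, then $x_1\in\mathcal L\cup\{1\}$;*

(b) *for $u\in\mathcal L\cup\{1\}$ there is $w$, of length polynomial in $|u|$, with $\varphi_i(w)=u_i(u_i')^{-1}$ for $i=1,2$.*

**Proof.** Take the trees of positive words over $A_i$ and over $A_i'$. Identify their roots, and identify $u_i$ with $u_i'$ for each $u\in\mathcal L$. Let $T_i\le F(A_i\cup A_i')$ be the subgroup read along closed paths at the root. No two edges with the same label enter, or leave, the same vertex. Hence a reduced word lies in $T_i$ exactly when it traces such a path [16], and this can be tested in polynomial time.

Amalgamate the two free groups along $T_1\cong T_2$. The word problem of the amalgam is solvable in polynomial time. Reduce the word freely, and, while it has several syllables and one lies in $T_1$ or $T_2$, replace that syllable by its copy and reduce again. The normal form theorem [15] then gives the answer.

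Embed the amalgam in a finitely presented group $\langle\Xi\mid\Theta\rangle$ with a polynomial isoperimetric function. We may assume that $\Xi$ contains the four alphabets. Let $F=F(\Xi)$, and let $F_0$ be free on $\Xi\sqcup\Theta$. Both $\varphi_i$ fix $\Xi$. The map $\varphi_1$ sends the letter $\theta\in\Theta$ to the relator $\theta$, while $\varphi_2$ sends it to $1$.

The words $\varphi_1(w)$ and $\varphi_2(w)$ are equal in $\langle\Xi\mid\Theta\rangle$. In (a) they are therefore equal in the amalgam, so $x_1y_1\in T_1$. If $x_1\ne1$, its path must end at an identified vertex, and so $x_1\in\mathcal L$.

For (b), put $v_i=u_i(u_i')^{-1}$ and write $v_1v_2^{-1}=\prod z_j\theta_j^{\pm1}z_j^{-1}$ with polynomial total length. Read this product in $F_0$, and multiply it on the right by $v_2$ to obtain $w$. □

### 3.2. The field

Let $\mu\ge1$ bound the lengths of the images of generators under $\varphi_1$ and $\varphi_2$, and put $\Lambda=2\mu+2$. Let $\Gamma=F_0\times F\times F$, with the maximum metric. An element $(a,b_1,b_2)$ is *short* if $|a|\le1$ and $|b_1|,|b_2|\le\Lambda$. Let $\nu(a,b_1,b_2)$ be the exponent sum of $\#$ in $b_1$.

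The *cells* are the points of $\{1,\dots,N\}^3$, with the $\ell^\infty$ metric. A *box* is a product of intervals of cells. Four of the six sides of the cube are called *faces*, and each face $\Phi$ carries a subgroup $\Gamma_\Phi$:

| Face | Cells | $\Gamma_\Phi$ |
|---|---|---|
| top | $z_2=1$ | $\{(a,\varphi_1a,\varphi_2a):a\in F_0\}$ |
| bottom | $z_2=N$ | $F_0\times1\times1$ |
| left | $z_1=1$ | $1\times F(A_1)\times F(A_2)$ |
| right | $z_1=N$ | $1\times F(A_1')\times F(A_2')$ |

The groups of adjacent faces intersect trivially.

A *cell graph* has between $1$ and $K$ vertices in each cell. Vertices whose cells are within distance $2$ are adjacent, and adjacent vertices have cells within distance $3$. An edge is *inside* a set of cells if both its ends are.

A *labelling* $\sigma$ assigns elements of $\Gamma$ to oriented edges, with $\sigma(y,x)=\sigma(x,y)^{-1}$. It is short if all its labels are short. A vertex is *faulty* if

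- it lies on a triangle whose labels have non-trivial product, or
- it lies on an edge inside a face $\Phi$ whose label is not in $\Gamma_\Phi$.

For a $\Gamma$-valued function $f$ on vertices, put $df(x,y)=f(x)^{-1}f(y)$. We call $f$ a *potential* of $df$.

Fix a list $x_1,\dots,x_t$ of the vertices in the cells $(1,j,1)$, in order of non-decreasing $j$. Define the *score* and the *energy* by

$$\nu(\sigma)=\sum_i\nu(\sigma(x_i,x_{i+1})),\qquad \mathrm{En}(\sigma)=|\{\text{faulty vertices}\}|-\kappa\,\nu(\sigma).$$

Here $\kappa=1/(2C_0\Lambda K)$, where $C_0\ge4$ is an absolute constant fixed in Section 3.6. For short $\sigma$, the energy is a sum over vertices of terms $e_x\in[-1,2]$. The term $e_x$ depends only on the edges among $x$ and its neighbors.

Let $Z$ be a set of cells, the *defects*. A short labelling $\sigma$ is *stable relative to $Z$* if every short labelling $\tau$ satisfies

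$$\mathrm{En}(\tau)-\mathrm{En}(\sigma)\ge-6K\,\bigl|\{z\in Z:\ \tau\ne\sigma\text{ on some edge inside }\{z\}^{+3}\}\bigr|. \tag{3}$$

Thus each defect may favor any pattern whatsoever, by a bounded amount.

Put $\alpha=2000$, $q=8\alpha$, $L_0=10^8K$ and $L_{k+1}=L_k^\alpha$. Let $k_*$ be the largest $k$ with $L_k\le\sqrt N$. Set $Z_0=Z$. Let $Z_{k+1}$ consist of those $z\in Z_k$ that have, within distance $L_{k+1}/10$, some $q$ cells of $Z_k$ pairwise more than $L_k$ apart. We call $Z$ *sparse* if $Z_{k_*}=\emptyset$.

**Lemma 2.** *If $Z$ is random and $\Pr(Y\subseteq Z)\le L_1^{-4|Y|}$ for every set of cells $Y$, then $Z$ is sparse with probability at least $1-N^{3-2^{k_*+1}}$.*

**Proof.** By induction, $z\in Z_k$ implies that $Z$ contains one of at most $n_k$ prescribed sets, each consisting of $q^k$ cells within distance $L_k/4$ of $z$. Here $n_0=1$. Taking disjoint unions of $q$ such sets gives $n_{k+1}\le(L_{k+1}^3n_k)^q$.

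Put $p_k=n_kL_1^{-4q^k}$. Then $p_{k+1}\le(L_{k+1}^3p_k)^q$, and induction gives $p_k\le L_{k+1}^{-4\cdot2^k}$. Take $k=k_*$ and sum over $z$. □

The rest of Section 3 proves the following deterministic statement.

**Proposition 1.** *Let $K$ be large in terms of $\Lambda$, and let $N$ be large. There are $c>0$ and a polynomial-time procedure with the following property. Given a cell graph, a sparse set $Z$ and a labelling $\sigma$ stable relative to $Z$, it finds $u\in\mathcal L\cup\{1\}$ with $\nu(u)\ge\nu(u^*)$ for all $u^*\in\mathcal L$ of length at most $N^c$.*

### 3.3. Removing isolated faults

**Lemma 3.** (a) *If no vertex of a box is faulty, the labelling has a potential on the box. This potential maps the vertices of each face $\Phi$ into one left coset of $\Gamma_\Phi$.*

(b) *Let $H$ be a box of diameter at most $\sqrt N$, with no faulty vertex in $H^{+6}\setminus H$. The labels inside $H^{+3}$ can be changed so that all faults in $H$ disappear and none is created. If the old labels inside $H^{+6}$ have length at most $\ell$, the new ones have length $O(\ell(1+\operatorname{diam}H))$.*

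**Proof.** (a) Choose one vertex in each cell. The unit squares of the resulting grid are cliques, so the labels integrate to a function $p$ on the grid. Extend $p$ along the edges within each cell. Two vertices at cell distance at most $2$ are joined by a path of these edges lying in a clique, so their label agrees with $dp$. Any other edge forms a triangle with a vertex of an intermediate cell. Finally, the vertices of a face within the box span a connected subgraph.

(b) Cover $H^{+6}\setminus H$ by the non-empty slabs of $H^{+6}$ lying beyond the sides of $H$. Each slab has a potential by (a). Non-empty intersections of slabs are boxes. The nerve of the cover is a join of three non-empty sets, so it is simply connected. Left multiplications therefore make the potentials agree, giving a function $p$ on $H^{+6}\setminus H$.

An edge inside $H^{+6}$ with an end outside $H^{+3}$ lies in one slab, so its label agrees with $dp$. The part of each face in $H^{+6}\setminus H$ is connected through the slabs, so $p$ maps it into one coset.

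On $H$, let $p$ be constant, equal to its value at a vertex of $H^{+6}\setminus H$ that lies on every face met by $H$. Use $dp$ as the new labelling inside $H^{+3}$. Every triangle with a changed edge lies inside $H^{+6}$, where the labelling is now $dp$. The bound on lengths follows by integrating along paths in the slabs. □

Let $D_0$ consist of $Z$ and all cells containing a faulty vertex of $\sigma$. We form $D_{k+1}\subseteq D_k$ in *stages* $k=0,\dots,k_*-1$. Put $\rho_k=L_k^{\alpha-6}$.

Begin with the cells of $D_k$ as one-element clusters. Call a cluster *light* if it has at most $L_k^4$ cells. While two light clusters have bounding boxes within distance $\rho_k$, merge them. Then *remove* every light cluster whose bounding box is more than $\rho_k$ away from those of all other clusters. What remains is $D_{k+1}$. A cluster of $m$ cells has diameter at most $(m-1)\rho_k$. Write $D_*=D_{k_*}$.

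**Lemma 4.** $(6K+1)\,|Z\cap D_*|\le|D_*|/2$.

**Proof.** Clusters that are not light have at most $2L_k^4$ cells, and every remaining light cluster has its box within $\rho_k$ of the box of one of them. So each cell of $D_{k+1}$ has more than $L_k^4$ cells of $D_{k+1}$ within distance $4L_k^4\rho_k\le L_{k+1}/20$. Later stages never separate cells that are this close. Hence each cell of $D_*$ has more than $L_k^4$ cells of $D_*$ within distance $L_{k+1}/20$.

By the definition of $Z_{k+1}$, a ball of that radius contains at most $27qL_k^3$ cells of $Z_k\setminus Z_{k+1}$. Double counting gives

$$|D_*\cap(Z_k\setminus Z_{k+1})|\le27q\,|D_*|/L_k .$$

Sum over $k<k_*$, using $Z_{k_*}=\emptyset$ and $L_0=10^8K$. □

Within each cluster removed at stage $k$, start from single cells and merge bounding boxes that are within distance $20$. This covers the cluster by at most $L_k^4$ boxes, of diameter at most $20L_k^4$ and pairwise more than $20$ apart. These are the *patches* of stage $k$.

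Apply Lemma 3(b) to all patches, in increasing order of stage. By induction, before stage $k$ all faults lie in $D_k$ and all labels have length at most $L_k$. After stage $k$, the lengths are at most $L_k^6$. The resulting labelling $\sigma'$ is computable in polynomial time and has these properties:

- **(F1)** Its faulty vertices lie in $D_*$. Each patch of stage $k$ is more than $\rho_k$ away from $D_*$.
- **(F2)** It equals $\sigma$ except inside the sets $H^{+3}$, where $H$ is a patch.
- **(F3)** Its labels have length at most $L_k$, except inside $H^{+3}$ for patches of stage $\ge k$. They have length at most $L_k^6$, except inside $H^{+3}$ for patches of stage $>k$.

We shall construct a function $f$ that carries any desired word of $\mathcal L$ and yet satisfies $df=\sigma'$ around every patch. Locally, $f$ will be a potential of $\sigma'$ composed with a slowly varying map of $\Gamma$.

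### 3.4. Deforming maps of trees

A map $\psi$ from a subtree $V$ of a free group into that group is *simple* if it is of one of two types:

- (I) $\psi=\gamma\pi_C$, for a group element $\gamma$ and a subtree $C$;
- (II) its image has diameter at most $1$.

Let $E$ be a subgroup generated by some of the basis letters, possibly none. A simple map *respects* $E$ if $V$ meets $E$, and either it has type I with $\gamma\in E$ and $C\cap E\neq\emptyset$, or it has type II with $\psi(V\cap E)\subseteq E$. In both cases $\psi(V\cap E)\subseteq E$. A map respecting both $\{1\}$ and $E$ does so in a single representation.

**Lemma 5.** *Let $s\ge L_0$. Let $\psi$ be simple on $V$ and respect the members of a family $\mathcal E\subseteq\{\{1\},E\}$. Suppose that at most $s$ subsets $Q$ of the group are given, each of diameter at most $s$. There are maps $\psi=\psi_0,\dots,\psi_J$ on $V$, with $J\le s^7$, such that:*

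(a) *$d(\psi_jb,\psi_{j'}b')\le\max\{1,d(b,b')\}$ when $|j-j'|\le1$ and $d(b,b')\le\Lambda$;*

(b) *on any subtree of diameter at most $s$, each $\psi_j$ is simple and respects those members of $\mathcal E$ that the subtree meets;*

(c) *$\psi_J$ agrees with a left translation on each $Q\cap V$;*

(d) *if $\psi$ is injective on a subtree with at least three vertices, all $\psi_j$ agree with $\psi$ there.*

**Proof.** If $\psi$ has type II, first replace it by the constant $\psi(o)$, where $o\in V$ lies in all members of $\mathcal E$. This constant has type I, with $C=\{o\}$. After translating source and target by elements lying in all members of $\mathcal E$, we may assume that $\psi=\pi_C$ with $1\in C$.

Thicken the convex hulls of the sets $Q$ by a common amount $t\le2s^3$. Choose $t$ so that any two thickened hulls either meet or are more than $s$ apart, and likewise for each thickened hull and $E$. This is possible because each pair excludes at most $s$ values of $t$. Let $Y$ be the union of the thickened hulls. A geodesic contains at most $\ell=5s^4$ edges of $Y$.

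Put $g=(\ell+2)(s+1)$. In the same way, choose $t'=O(s^6)$ so that every component of $Y$ either lies in $C'=C^{+t'}$ or is more than $g+s$ away from it. Let $Y'$ be the union of the components of the second kind.

Define a map $\beta$ outward from $\beta(1)=1$. For a letter $x$ or its inverse, with $|bx|=|b|+1$, let $\beta(bx)$ be

- $\beta(b)x$, if the edge from $b$ to $bx$ is in $Y'$;
- $\beta(b)$ with its last letter (if any) deleted, if $s+1$ divides $|bx|$ and $d(b,Y')>s$;
- $\beta(b)$, otherwise.

Then $\beta$ is $1$-Lipschitz, $|\beta|\le\ell$ and $\beta(E)\subseteq E$. It is a left translation on each component of $Y'$. Also $\beta(b)=1$ when $d(b,Y')>g$: either the geodesic from $1$ to $b$ misses $Y'$, or its final stretch contains at least $\ell$ deletions.

The required sequence consists of $\pi_{C^{+j}}$ for $j\le t'$, followed by

$$b\mapsto\pi_{C'}(b)\,[\beta(b)]_j\qquad(j\le\ell).$$

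Properties (c) and (d) are immediate, since a subtree as in (d) lies in $C$. On a subtree $V'$ of diameter at most $s$, either $V'$ meets $C'$ and $\beta=1$, or $\pi_{C'}$ is constant. Together with (2), this gives (a).

For (b), only the second case needs checking. There $1\notin V'$, and the constant lies in $E$ if $V'$ meets $E$. If $V'$ misses $Y'$, deletions occur at no more than one depth in $V'$, so the map has type II.

Otherwise $V'$ meets exactly one component $Y_0$ of $Y'$, and $\beta=\gamma\pi_{Y_0}$ on $V'$. If $V'$ meets $E$, then so does $Y_0$, and $\gamma\in E$. Truncation makes this map constant, or replaces $\gamma Y_0$ by its intersection with a ball about $1$. That intersection still meets $E$, because pairwise intersecting subtrees have a common point. □

We now pass to $\Gamma$. A *domain* is a product $U=U_0\times U_1\times U_2$ of subtrees, each with at least three vertices. Two maps $\Psi,\Psi':U\to\Gamma$ are *close* if $\Psi(g)^{-1}\Psi'(g')$ is short whenever $g^{-1}g'$ is short.

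Let $\mathcal F$ be a set of faces, no two opposite, whose groups meet $U$. A map

$$\Psi(a,b_1,b_2)=(\psi(a),\ \chi_1^a(b_1),\ \chi_2^a(b_2))$$

is *admissible for $\mathcal F$* if the following hold for $i=1,2$.

- **(A1)** $\psi$ and all $\chi_i^a$ are simple.
- **(A2)** $d(\chi_i^ab,\chi_i^{a'}b')\le\Lambda$ when $d(a,a')\le2$ and $d(b,b')\le\Lambda$.
- **(A3)** If the left (right) face is in $\mathcal F$, then $\psi$ respects $\{1\}$ and $\chi_i^1$ respects $F(A_i)$ (respectively $F(A_i')$). If the bottom is in $\mathcal F$, every $\chi_i^a$ respects $\{1\}$.
- **(A4)** If the top is in $\mathcal F$, then
$$\chi_i^a(b)=\varphi_i(\psi a)\,[\varphi_i(a)^{-1}b]_{r(a)} . \tag{4}$$
Here $r$ is a $1$-Lipschitz function with non-negative integer values, or $r\equiv\infty$. Whenever $r(a)>0$, the map $\psi$ is a left translation on the ball of radius $2$ about $a$ in $U_0$.

An admissible map is close to itself, and sends $U\cap\Gamma_\Phi$ into $\Gamma_\Phi$ for $\Phi\in\mathcal F$. The identity is admissible, and so is any constant lying in all these groups.

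For any $1$-Lipschitz $\psi$, condition (A4) implies (A2). If $r(a)=r(a')=0$, the distance in question is at most $2\mu$. Otherwise $\chi_i^a$ and $\chi_i^{a'}$ are the same translation composed with projections onto two balls at Hausdorff distance at most $2\mu+2$, and (2) applies. The maps (4) are simple. If $\psi(1)=1$, then $\chi_i^1$ satisfies the left and right conditions in (A3).

**Lemma 6.** *Let $s'\ge s\ge L_0$, and let $\Psi$ be admissible on $U$ for $\mathcal F$. Suppose that at most $s$ sets $Q\subseteq U$ are given, each of diameter at most $s$. There are maps $\Psi=\Psi_0,\dots,\Psi_J$ on $U$ and an index $J_1\le J$, with $J_1\le(s')^9$ and $J-J_1\le s^9$, such that:*

(a) *each map is close to itself and to the next;*

(b) *on a domain $U'\subseteq U$ of diameter at most $s$, the map $\Psi_j$ is admissible for any $\mathcal F'\subseteq\mathcal F$ whose groups meet $U'$, provided that $j\le J_1$ or the top is not in $\mathcal F'$;*

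(c) *$\Psi_J$ is a left translation on each $Q$;*

(d) *if the top is in $\mathcal F$, then $\Psi_{J_1}$ is a left translation on each $Q$ whose points all satisfy $|\varphi_i(a)^{-1}b_i|\le s'$ for $i=1,2$.*

**Proof.** Let $Q^0$ be the projection of $Q$ to $U_0$, and let $\delta(a)$ be the distance from $a$ to the union of the sets $Q^0$.

*Step 1.* Deform $\psi$ by Lemma 5, with parameter $4s'$ and the sets $(Q^0)^{+(s'+2)}$. Take $\mathcal E=\{\{1\}\}$ if (A3) requires it. If the top is not in $\mathcal F$, leave the $\chi_i^a$ unchanged. Otherwise define them by (4), with the same $r$.

Lemma 5(d) preserves (A4). For closeness, consider $d(a,a')\le1$. If $r(a)=r(a')=0$, the values of (4) for consecutive maps differ by at most $\mu$. Otherwise nothing changes at $a$ or $a'$.

*Step 2.* If the top is in $\mathcal F$, replace $r$ successively by

$$\max\{r(a),\ \min(j,\ s'-\delta(a))\},\qquad j=1,\dots,s'.$$

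Step 1 ensures (A4), and (2) gives closeness. On a set $Q$ as in (d), the first coordinate is now multiplied by some $\gamma$, and the others by $\varphi_1(\gamma)$ and $\varphi_2(\gamma)$. This proves (d).

Whether or not Step 2 is used, let $J_1$ be the index now reached. The maps $\chi_i^a$ are still simple on all of $U_i$ and satisfy (A2) and (A3). The first coordinate of the map will not change again.

*Step 3.* We make $\chi_i^a$ independent of $a$ near each $Q^0$. Put $J_2=s^7$, and let $Y$ be the union of the $(2J_2+2)$-neighborhoods of the hulls of the $Q^0$. Choose a root $o\in U_0$, with $o=1$ if $1\in U_0$.

Let $m(a)$ count the edges of $Y$ between $o$ and $a$, so that $m(a)=O(s^8)$. Let $c_t(a)$ be obtained by moving $a$ toward $o$ by $\min(t,m(a))$ steps. Each $c_t$ is $1$-Lipschitz and fixes $o$, and $d(c_ta,c_{t+1}a')\le2$ when $d(a,a')\le1$. By (A2), the families $\chi_i^{c_t(a)}$ form a sequence of close maps that retain (A2) and (A3). After $O(s^8)$ steps, $c_t$ becomes a map $c_\infty$ that is constant on each component of $Y\cap U_0$.

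*Step 4.* For each value $v$ of $c_\infty$, apply Lemma 5 to $\chi_i^v$. Use the projections of the sets $Q$ to $U_i$, and the subgroups that (A3) requires $\chi_i^v$ to respect. Pad the resulting sequences $\chi^v_{i,j}$ to length $J_2$. Put $h(a)=\max\{0,J_2-\lfloor\delta(a)/2\rfloor\}$, and use the families

$$a\mapsto\chi^{c_\infty(a)}_{i,\ \min(j,h(a))},\qquad j=0,\dots,J_2 .$$

Let $d(a,a')\le2$, and consider equal or consecutive values of $j$. If $h(a)=h(a')=0$, Step 3 gives the bound in (A2). Otherwise $c_\infty(a)=c_\infty(a')$ and the two indices differ by at most $1$, so Lemma 5(a) gives it. This proves (a) and (A2). Lemma 5(b) and (c) give the rest of (b) and (c). □

### 3.5. Inserting a word

**Lemma 7.** *There is $c>0$ such that, for every $u\in\mathcal L\cup\{1\}$ with $|u|\le N^c$, some $\Gamma$-valued function $f$ on the vertices has these properties:*

(i) *$df=\sigma'$ inside $H^{+L_0}$, for every patch $H$;*

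(ii) *$df$ is short wherever $\sigma'$ is short, and lies in $\Gamma_\Phi$ inside each face $\Phi$;*

(iii) *$\nu(df)=\nu(u)$.*

**Proof.** Let $B$ be a box of diameter at most $\sqrt N$, and let $\mathcal F$ be the set of faces it meets. Some vertex of $B$ lies on all these faces. Call $B$ *tame* for $f$ if

$$f(x)=g\,\Psi_x(p(x))\qquad(x\in B),$$

where

- $g\in\Gamma$, and $p$ takes values in a domain $U$ and maps each $\Phi\in\mathcal F$ into $\Gamma_\Phi$;
- the maps $\Psi_x$ are admissible on $U$ for $\mathcal F$, and pairwise close;
- either $p$ is a potential of $\sigma'$, or all $\Psi_x$ are constant.

A sub-box of a tame box is tame. Suppose that $B$ misses $D_*$. By Lemma 3(a), we may then take $p$ to be a potential in the constant case as well. Such a box is also tame whenever $df=\sigma'$ inside it, with $\Psi_x$ the identity.

By downward induction on $k$, we construct $f$ satisfying (iii) and

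**(I$_k$)** $df=\sigma'$ inside $H^{+L_k}$ for all patches of stage $\ge k$, and every box of diameter at most $L_k/2$ is tame.

Statement (I$_0$) implies (i) and (ii).

*The case $k=k_*$.* Take $w$ from Lemma 1(b), and put $m=\max\{1,|w|,|u|\}$. On the grid of points $(j,l)\in\{0,\dots,m\}^2$, let the first coordinate be $[w]_j$. Prescribe the coordinate $b_i$ on the boundary of the grid as follows:

$$\text{top: }\varphi_i([w]_j),\qquad\text{left: }[u_i]_l,\qquad\text{bottom: }u_i,\qquad\text{right: }u_i[(u_i')^{-1}]_{m-l}.$$

These values agree at the corners and are $2\mu$-Lipschitz in the $\ell^\infty$ metric. They extend to the grid with the same constant, one point at a time, because pairwise intersecting balls in a tree have a common point.

For small $c$, we can split $\{1,\dots,N\}$ into $m+1$ intervals of length at least $\sqrt N$. Give $f$ the grid values on the corresponding blocks in the first two cell coordinates, independently of the third. A box of diameter at most $\sqrt N/2$ meets only mutually adjacent blocks. If it meets a face, all those blocks touch that face. So it is tame, with constant maps. Property (iii) holds by telescoping, and there are no patches of stage $k_*$.

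*From $k+1$ to $k$.* Write $L=L_k$ and $\rho=\rho_k$. For each cluster removed at stage $k$, let $B_0$ be its bounding box and $B=B_0^{+\rho/3}$. These boxes $B$ are more than $\rho/3$ apart, miss $D_*$, and have diameter at most $L_{k+1}/2$. We treat each one separately.

If $B$ is within distance $L$ of a patch of stage $>k$, then $df=\sigma'$ inside $B$ by (I$_{k+1}$), and we do nothing.

Otherwise the labels of $\sigma'$ inside $B$ have length at most $L^6$, by (F3). Take a tame representation on $B$ in which $p$ is a potential, and let $\Psi$ be one of its maps. For each patch $H$ of the cluster, the set $Q=p(H^{+L})$ has diameter at most $s=L^{11}$. Apply Lemma 6 to these sets, with $s'=L^{113}$. Then $J-J_1\le L^{99}$ and $(J+1)L\le\rho/4$.

Let $y(x)$ be the cell distance from $x$ to the top. Choose $h\in[L,L^{106}]$ so that none of the at most $L^4$ sets $H^{+L}$ meets the slab $h\le y\le h+L^{101}$. For vertices within cell distance $\rho/4$ of $B_0$, redefine $f(x)=g\Psi_{j(x)}(p(x))$, where

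$$j(x)=\min\left\{J,\ \left\lfloor\frac{\rho/4-\operatorname{dist}(x,B_0)}{L}\right\rfloor,\ J_1+\left\lfloor\frac{(y(x)-h)_+}{L}\right\rfloor\right\}.$$

The last term is omitted if $B$ does not meet the top.

On each $H^{+L}$ the index $j$ is constant. It equals $J$, unless $B$ meets the top and $y<h$ on $H^{+L}$, in which case it equals $J_1$. In the latter case, integrating from the top gives

$$|\varphi_i(a)^{-1}b_i|\le(\mu+1)hL^6\le s'\qquad\text{on }Q.$$

By Lemma 6(c) and (d), we have $df=\sigma'$ inside $H^{+L}$ in both cases. The $L$-neighborhoods of patches of later stages are untouched. This proves the first half of (I$_k$).

Now let $B'$ be a box of diameter at most $L/2$. There are four cases.

1. It meets $H^{+3}$ for a patch of stage $\ge k$. Then it lies in $H^{+L}$, and is tame with the identity map.
2. It contains no redefined vertex. Then it remains tame.
3. It contains both redefined and other vertices. Then it lies in $B$, and $j=0$ on its redefined vertices. The old family of maps still serves.
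4. All its vertices are redefined, and case 1 does not apply. By (F3), $p(B')$ has diameter at most $L^2$, so it lies in a domain $U'\subseteq U$ of diameter at most $s$. The index $j$ takes at most two consecutive values on $B'$, and $j\le J_1$ if $B'$ meets the top. Lemma 6(a) and (b) show that $B'$ is tame.

Finally, consider a redefined vertex lying on two faces. There $p=1$, and both the old map and the new one fix $1$. So $f$ never changes at the ends of the path defining the score, and (iii) persists. □

### 3.6. Proof of Proposition 1

Let $u^*\in\mathcal L\cup\{1\}$ have length at most $N^c$, and take $f$ from Lemma 7. Define $\tau=\sigma$ inside the sets $H^{+3}$, and $\tau=df$ on all other edges. By (F2) and Lemma 7, the labelling $\tau$ is short and equals $\sigma$ inside every $H^{+L_0}$.

A vertex outside all the sets $H^{+6}$ is not faulty for $\tau$. Hence every fault of $\tau$ is a fault of $\sigma$ outside $D_*$. On the other hand, $\sigma$ has at least $|D_*|-|Z\cap D_*|$ faulty vertices in $D_*$.

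Cells of $Z\setminus D_*$ lie in patches, so they do not contribute to the right side of (3). Stability and Lemma 4 therefore give

$$\kappa\,(\nu(\sigma)-\nu(\tau))\ \ge\ |D_*|-(6K+1)|Z\cap D_*|\ \ge\ |D_*|/2 . \tag{5}$$

The score of a short labelling is at most $\Lambda KN$ in absolute value. Thus $|D_*|\le4\kappa\Lambda KN<N$, and some layer of cells with constant third coordinate misses $D_*$.

The procedure takes the first such layer, on which $\sigma'$ has a potential by Lemma 3(a). Choose one vertex in each cell. The product of labels down the left side of the layer, along its bottom and up its right side equals the product along its top. This is the hypothesis of Lemma 1(a). Hence the $b_1$-coordinate of the product down the left side is a word $u\in\mathcal L\cup\{1\}$. The procedure outputs $u$, which does not depend on $u^*$.

We next compare $\nu(u)$ with $\nu(\sigma')$. Deform the path defining the score into the path through the chosen vertices of its cells, and then across the left face to the chosen layer. This uses $O(K)$ triangles at each cell, together with edges along the two lines where the left face meets the top and the bottom. By (F1), such a triangle or edge contributes nothing unless its vertices lie in $D_*$, and then its labels are short. Thus, for an absolute constant $C_0\ge4$,

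$$|\nu(\sigma')-\nu(u)|\le C_0\Lambda K\,|D_*|. \tag{6}$$

On each edge, either $\tau=\sigma$ and $df=\sigma'$, or $\tau=df$ and $\sigma=\sigma'$. It follows that

$$\nu(\sigma)-\nu(\tau)=\nu(\sigma')-\nu(df)=\nu(\sigma')-\nu(u^*).$$

Substituting into (5) and using (6), we get

$$|D_*|/2\le\kappa\,(\nu(u)-\nu(u^*))+|D_*|/2 .$$

Hence $\nu(u)\ge\nu(u^*)$. □

## 4. Realization by a Boolean model

We design weighted grains whose minimum-weight covers carry a stable labelling, and then choose the intensities. Let $n=NR$, and divide $W$ into $N^3$ cubes of side $R$, which serve as the cells. The integers $K$, $M$ and $R$ are fixed in Section 4.3.

### 4.1. The grains

The *body* is $G_0=\{(j,j^2,0):0\le j<M\}$. Two distinct translates of it share at most one point. A point $x$ is a *node* if its body $G_0+x$ is contained in $S$. Two nodes are adjacent if their $\ell^\infty$ distance is less than $3R$.

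A *state* consists of a subset of the six axis directions and a sequence of $7^3K$ short elements of $\Gamma$. The set $\Sigma$ of states does not depend on $M$ or $R$. If nodes are given states, each edge obtains a label from its lexicographically smaller end: the $j$th element of the state labels the edge to the $j$th neighbor, in lexicographic order.

The *probes* of $x$ are the six points at distance $R$ from $x$ along the axes. The directions in a state are meant to name the probes that lie in $W$. They then determine which sides of the cube contain the cell of $x$.

Put $K'=13^3K$. Number the elements of $\{*\}\cup(\{1,\dots,K'\}\times\Sigma)$ from $1$ to $I$. The *port* of $x$ with number $j$ is the pair of points $x\pm(M^2+j)(1,1,1)$. If a port of $x$ lies in $W$, so does the body of $x$.

A *description* at $x$ consists of a state $\xi$ and a list of at most $K'$ triples $(y,i,\xi_y)$. The points $y$ are distinct and satisfy $0<\|y-x\|_\infty<6R$. The number $i\le K'$ is a *slot*, and $\xi_y$ is a state.

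A complete and correct list of the nodes near $x$ determines the energy term $e_x$ of Section 3.2 by a translation-invariant rule. For the score, nodes are ordered by their second coordinate, with ties broken lexicographically. Apply this rule to every description to obtain a number $e\in[-1,2]$, setting $e=0$ where the rule is undefined.

The *node grain* of a description is the union of the bodies of $x$ and of all listed points, together with the following *paid points*:

- the port $*$ of $x$, and all its ports $(i,\xi')$ with $\xi'\ne\xi$;
- the port $(i,\xi_y)$ of $y$, for each triple in the list;
- the probes of $x$ named by $\xi$.

Its weight is the number of paid points minus its *gain*, which is

$$\tfrac12+\varepsilon\,(\text{number of named probes}+\text{length of the list})-\varepsilon'e,$$

where

$$\varepsilon=\frac1{8(K'+6)},\qquad\varepsilon'=\frac{\varepsilon}{4(K'+1)} .$$

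The gain lies between $1/4$ and $3/4$. We use the node grains of all descriptions at the origin, a singleton of weight $1$, and the body with weight $1/(8(K'+1))$. Section 4.3 adds two-point grains of weight greater than $2$, which no minimum-weight cover uses. If several descriptions give the same shape, only a lightest one need be kept, since this does not change the minimum.

### 4.2. Minimum-weight covers are stable

Put $m=2M^2+I$. A cell is *good* if it contains between $1$ and $K$ nodes, and each of these nodes $x$ satisfies the following:

- $x$ is more than $m$ away from the complement of the cell;
- the ports of $x$, and those probes of $x$ that lie in $W$, are contained in $S$;
- no other node within distance $3R$ has first coordinate within $2m$ of that of $x$, modulo $R$.

Other cells are *bad*. For a node in a good cell, its ports and its probes in $W$ are mutually disjoint. They also avoid the bodies of all nodes, the ports and probes of other nodes, and all translates of $G_0$ that cross the boundary of $W$.

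Let $Z$ be the set of cells within distance $24$ of a bad cell.

**Lemma 8.** *From $S$ and any minimum-weight cover, one can compute in polynomial time a cell graph and a labelling that is stable relative to $Z$.*

**Proof.** Every paid point of a node grain in the cover lies in $W$ and is covered by no other grain. Otherwise, replace that grain by its bodies and by singletons at its other paid points in $W$. The weight then falls by at least $1-1/8-3/4>0$.

Consequently, the point $x$ of every node grain is a node, and so are the points it lists. Each node has at most one grain, because of port $*$. If $y$ has a grain, then all grains listing $y$ give its true state and use distinct slots.

For a node in a good cell, each point of its ports and probes in $W$ costs $1$, whether it is covered by a singleton or as a paid point. In the following modifications, we adjust the singletons so that each such point is covered once. The total weight then falls by the increase in total gain.

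Suppose that all cells within distance $6$ of a node $x$ are good. We claim that $x$ has a grain, and that its state names exactly its probes in $W$. If not, give $x$ such a grain with an empty list, or add the missing probes to its state. At most $K'$ grains list $x$. Update their entries to the new state, using distinct slots. The total gain increases by at least $\varepsilon-3\varepsilon'(K'+1)>0$, a contradiction.

Call $x$ *sound* if all cells within distance $12$ are good. A sound node lists every other node $y$ with $\|y-x\|_\infty<6R$. Indeed, $y$ has a grain by the previous paragraph. If $y$ were missing from the list, it would have a free slot, and listing it would increase the gain by at least $\varepsilon-3\varepsilon'>0$.

Form the cell graph from the sound nodes, with one dummy vertex in each remaining cell. Join each dummy vertex to all vertices within cell distance $2$. Read $\sigma$ from the states on edges between sound nodes, and put $\sigma=1$ on other edges.

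Let $\tau$ be a short labelling. At each node more than $21$ cells away from every bad cell, change the state to give the labels of $\tau$. Update all entries that list these nodes. This produces another cover, so the total change in the numbers $e$ is non-negative.

Compare that change with $\mathrm{En}(\tau)-\mathrm{En}(\sigma)$, cell by cell. Outside $Z$, the contributions are equal. At $z\in Z$, both vanish if $\tau=\sigma$ inside $\{z\}^{+3}$. Otherwise each is at most $3K$ in absolute value. This proves (3). □

### 4.3. The intensities

First suppose that points belong to $S$ independently, with probability $1-\eta$. Put

$$R=\left\lceil\left(\frac{K}{3(1-\eta)^M}\right)^{1/3}\right\rceil ,$$

and let $M\to\infty$ with $K$ and $\eta$ fixed. Then $R$ grows exponentially in $M$, while $m=O(M^2)$.

The number of nodes in a cell converges in law to a Poisson variable of mean $K/3$, uniformly over cells. Indeed, only $O(R^{3j-3}M^2)$ of the $j$-tuples of distinct points have overlapping bodies, and each consists of nodes with probability at most $(1-\eta)^{jM-j^2}$. A vanishing fraction of bodies cross the boundary of $W$. So the factorial moments converge. The limit lies outside $[1,K]$ with probability at most $2e^{-K/3}$.

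The expected number of nodes violating the first or third condition for goodness is $O(m/R)$. For the second condition it is at most $K(2I+6)\eta$. Given $K$, we can therefore choose $\eta$ small, and then $M$ large, so that each cell is bad with probability at most $4e^{-K/3}$. We take $\eta=e^{-2t}$, with $t$ a positive integer.

Now define the model. A grain of Section 4.1 with weight $w$ receives the intensity given by

$$\lambda/(1-\lambda)=2^{-\zeta w},$$

where $\zeta$ is a large common denominator of the weights. Add the grains $\{0,(j,0,0)\}$ for $\Delta<j\le2\Delta$, each with intensity $t/\Delta$. For large $\Delta$, their weight $\zeta^{-1}\log_2((1-\lambda)/\lambda)$ exceeds $2$. By (1), ML estimates are exactly the minimum-weight covers.

On a set of diameter at most $\Delta$, the two-point grains cover points independently, each with probability $1-(1-t/\Delta)^{2\Delta}$. This tends to $1-\eta$. The other grains miss any given bounded set with probability tending to $1$ as $\zeta\to\infty$. Goodness of a cell depends only on $S$ within five cells of it. Choosing $\zeta$ and then $\Delta$ large, each cell is therefore bad with probability at most $5e^{-K/3}$, for every $N$.

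**Proof of Theorem 2.** We use Finner's inequality [17] in the following form. If events $Y_j$ are determined by independent variables, and each variable affects at most $C$ of them, then $\Pr(\bigcap Y_j)\le\prod\Pr(Y_j)^{1/C}$.

Each grain either has two points or has diameter less than $14R$. Hence each potential germ affects at most $C$ of the events $\{z\in Z\}$, for an absolute constant $C$. For every set of cells $Y$,

$$\Pr(Y\subseteq Z)\le\left(49^3\cdot5e^{-K/3}\right)^{|Y|/C}.$$

Since $L_1$ is polynomial in $K$, this is at most $L_1^{-4|Y|}$ for large $K$. Fix such a $K$, and then the other parameters as above. None of them depends on $n$.

By Lemma 2, and because $k_*\to\infty$, the probability that $Z$ is not sparse decays faster than any power of $n$. When $Z$ is sparse, Lemma 8 and Proposition 1 decode the required word from any ML estimate. Decrease $c$ to pass from $N$ to $n$. □

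**Proof of Corollary 1.** Use the grains of Section 4.1, with weights scaled to integers, and the independent image above with $\eta$ rational. In a skeleton, no grain crosses the boundary of $W$, and the modifications in Lemma 8 preserve this restriction. So Lemma 8 holds for minimal skeletons. The proofs of Theorems 2 and 1 then apply unchanged. □

## 5. Conclusions

The intractability identified in Ref. [1] does not require location-dependent grains or adversarial images. Unless $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$, exact ML germ estimation is intractable for one fixed, specially constructed Boolean model on $\mathbb Z^3$, on its own samples in cubic windows. The main tool, Proposition 1, uses nothing about the defects except that they are sparse and of bounded strength.

The argument needs the third dimension, since a loop around a defect in the plane cannot be contracted. The planar case remains open, as does the case of a single convex grain. Our results also do not address sampling from the conditional law of the germs, or estimating their number approximately.

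## References

[1] N.D. Sidiropoulos, On the tractability of estimating the germ process of certain germ–grain random set models and related problems, Pattern Recognition 32 (1999) 1667–1674.

[2] M. Abrahamsen, J. Stade, Hardness of packing, covering and partitioning simple polygons with unit squares, arXiv:2404.09835, 2024.

[3] D. Coeurjolly, J. Hulin, I. Sivignon, Finding a minimum medial axis of a discrete shape is NP-hard, Theoret. Comput. Sci. 406 (2008) 72–79.

[4] D. Gottesman, S. Irani, The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems, arXiv:0905.2419, 2009.

[5] D. Aharonov, S. Irani, Translationally invariant constraint optimization problems, arXiv:2209.08731, 2022.

[6] D. Reichman, I. Shinkar, On percolation and NP-hardness, arXiv:1508.02071, 2015.

[7] D. Gamarnik, E.C. Kızıldağ, Computing the partition function of the Sherrington–Kirkpatrick model is hard on average, Ann. Appl. Probab. 31 (2021) 1474–1504.

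[8] P. Gács, Reliable computation with cellular automata, J. Comput. System Sci. 32 (1986) 15–78.

[9] B. Durand, A. Romashchenko, A. Shen, Fixed-point tile sets and their applications, J. Comput. System Sci. 78 (2012) 731–764.

[10] W.P. Thurston, Conway's tiling groups, Amer. Math. Monthly 97 (1990) 757–773.

[11] J.-C. Birget, A.Yu. Ol'shanskii, E. Rips, M.V. Sapir, Isoperimetric functions of groups and computational complexity of the word problem, Ann. of Math. 156 (2002) 467–518.

[12] K.A. Mihailova, The occurrence problem for direct products of groups, Dokl. Akad. Nauk SSSR 119 (1958) 1103–1105.

[13] S.R. Mahaney, Sparse complete sets for NP: solution of a conjecture of Berman and Hartmanis, J. Comput. System Sci. 25 (1982) 130–143.

[14] D.S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM 32 (1985) 130–136.

[15] R.C. Lyndon, P.E. Schupp, Combinatorial Group Theory, Springer, Berlin, 1977.

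[16] J.R. Stallings, Topology of finite graphs, Invent. Math. 71 (1983) 551–565.

[17] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann. Probab. 20 (1992) 1893–1901.
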